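# A Factorial Lower Bound for Non-Decreasing Refinement of Reduced Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laag made Shapiro's refinement operator complete for reduced sentences by means of inverse reduction, and then pruned the result to save work. In this paper we show how little can be saved. Call an operator *non-decreasing* if its substitutions never merge two literals. In every finite language that has an atom with two distinct variables, every complete non-decreasing operator for reduced sentences gives some sentence $n^{\Omega(n)}$ refinements of length at most $n$. This is optimal up to the constant in the exponent. Completeness here only means derivability from the empty sentence, the size measure is arbitrary, and one step may contain any number of operations. For prunings of van der Laag's operator, in the function-free language with one binary predicate, we prove a sharper bound. If such a pruning is complete, then one fixed sentence of 74 literals keeps as refinements a fraction $2^{-O(n)}$ of all the $n^{(1-o(1))n}$ reduced sentences with at most $n$ literals.

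## 1 Introduction.

### 1.1 Motivation.

A learning system that keeps only reduced sentences stores one hypothesis for each equivalence class under subsumption. Shapiro [8] proposed a refinement operator $\rho_0$ for this search space. Van der Laag [4] showed that $\rho_0$ is incomplete and defined a complete operator $\rho_r$, which applies Shapiro's operations to all sentences equivalent to the given one. He also gave a cheaper complete version $\rho_p$. Both can produce a very large number of refinements, and we ask whether a better design could avoid this.

The closest earlier results are qualitative. Niblett [6] argued that no natural complete operator avoids producing non-reduced clauses. Van der Laag and Nienhuys-Cheng [5] proved that, on unrestricted clauses, no operator is locally finite, proper and complete. Their completeness is the strong kind: every proper specialization of $p$ must be derivable, up to equivalence, from $p$ itself. We know of no published result that determines how fast the number of refinements must grow.

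We use the weaker completeness of [4, 8], which only asks for derivations from the empty sentence. It is then not enough to find a sentence with many minimal specializations, because an operator may reach them along other routes. We have to count the sentences on all routes.

To this end we construct reduced sentences with $2m+1$ independent cycles, all of whose possible reduced predecessors have at most $m+1$. There are too few such predecessors, so one of them must have factorially many refinements. This works for every operator made of non-decreasing substitutions and additions of literals, which is the class considered in lemma 6.1 of [4].

Section 3 contains the building blocks. In section 4 we prove the lower bound for one binary predicate, and then for every finite language with a two-variable atom. In section 5 we show, for one binary predicate, that complete prunings of $\rho_r$ stay within a factor $2^{O(n)}$ of listing the whole search space in one step.

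### 1.2 Notation.

Languages have finitely many predicate and function symbols, and constants count as function symbols. A *sentence* is a finite set of literals, considered up to renaming of variables. The empty sentence is $\Box$, and $|p|$ is the number of literals of $p$. The *length* of $p$ is its number of occurrences of predicate symbols, function symbols and variables. Logarithms have base 2.

$\mathcal L_P$ is the language with one binary predicate $P$ and no function symbols. We view a set of positive literals of $\mathcal L_P$ as a directed graph, in which $P(x,y)$ is an arc from $x$ to $y$. Paths, cycles and connectedness disregard the directions of arcs, unless we say otherwise.

## 2 Refinement and predecessors.

### 2.1 Operators.

∘ A sentence $p$ *subsumes* $q$ if $p\theta\subseteq q$ for some substitution $\theta$. Sentences that subsume each other are *equivalent*. A sentence is *reduced* if it subsumes none of its proper subsets.

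For directed graphs, subsumption is the existence of a homomorphism. By Plotkin [7], each equivalence class has exactly one reduced sentence, and every member of the class contains a variant of it.

∘ An *operator* $\rho$ assigns to each reduced sentence a set of reduced sentences, its *refinements*. It is *complete* if every reduced $q$ is the end of a chain $\Box=p_0,\ldots,p_t=q$ with $p_{i+1}\in\rho(p_i)$.

We impose no condition on size or computability.

∘ A sentence $p\ne q$ is a *precursor* of $q$ if $p\theta\subseteq q$ and $|p\theta|=|p|$ for some $\theta$. An operator is *non-decreasing* if $p$ is a precursor of every $q\in\rho(p)$ other than $p$.

The operator $\rho_r$ takes a sentence $p_1$ equivalent to $p$, applies one non-decreasing elementary substitution or adds one literal, and keeps the result if it is reduced. Since $p_1$ contains a variant of $p$, the operator $\rho_r$ is non-decreasing. So are its suboperators $\rho_0$ and $\rho_p$.

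### 2.2 Critical sentences.

Let $h$ and $q$ be directed graphs, where every variable of $q$ occurs at least twice.

∘ A *split* of $q$ replaces some, but not all, occurrences of one variable by one new variable.

∘ We call $q$ *critical for $h$* if $q$ does not subsume $h$, but every split of $q$ does.

**Lemma 2.1** *If $q$ is critical for $h$, then every precursor of $q$ subsumes $h$, and $q$ is reduced.*

**Proof.** Let $p$ be a precursor of $q$ via $\theta$. If $p\theta$ misses a literal of $q$, then $p$ subsumes the split that renames one occurrence in that literal. Otherwise $\theta$ is a bijection on literals. As $p$ is not a variant of $q$, two distinct variables $x,x'$ of $p$ have the same image. Renaming the occurrences that come from $x$ gives a split that $p$ subsumes. In both cases $p$ subsumes $h$.

Proper subsets of $q$ are precursors. If $q$ subsumed one of them, it would subsume $h$. $\Box$

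### 2.3 Counting.

Regard a sentence $p$ of $\mathcal L_P$ as a multigraph on its variables, with one edge for each literal.

∘ If $p$ has $\nu$ variables and $c$ components, its *cycle rank* is $\mu(p)=|p|-\nu+c$.

This is the dimension over $GF(2)$ of the *cycle space*, which consists of the edge sets in which all degrees are even.

**Lemma 2.2** *The number of sentences of $\mathcal L_P$ with at most $n$ literals, $\nu$ variables and cycle rank $\mu$ is at most $2^{O(n)}(\nu^2/n)^\mu$.*

**Proof.** There are at most $4^\nu$ unlabelled forests on $\nu\le 2n$ vertices. So there are $2^{O(n)}$ choices for a spanning forest with a sign and a direction on each edge. The other $\mu\le n$ literals can be chosen in at most
$$\frac{(2\nu^2)^\mu}{\mu!}=2^\mu\,\frac{n^\mu}{\mu!}\Big(\frac{\nu^2}{n}\Big)^\mu\le(2e)^n\Big(\frac{\nu^2}{n}\Big)^\mu$$
ways. $\Box$

## 3 Building blocks.

### 3.1 Definition of $h$.

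Our sentence $h$ is an oriented tree with three leaves. Such trees are known from the study of homomorphism problems [3]. The paths $Q_S$ below, and the way they map to each other, are taken from Bulín, Delić, Jackson and Niven [1], whose construction is a variant of that of Feder and Vardi [2].

Let $T$ be the tree with centre $o$ and three legs whose edges, read from $o$, have the colours
$$W_1=1312,\qquad W_2=2131,\qquad W_3=31 .$$
The centre belongs to no leg. The first, second and last vertices of leg $i$ are $v_i$, $w_i$ and $t_i$, so $w_3=t_3$. Numbers of legs and colours are taken modulo 3. The tree has two properties that we will use.

1. Edges with a common vertex have different colours, and $ov_i$ has colour $i$.
2. The reverse of each $W_i$ is a prefix of $W_1$ or of $W_2$.

We write an oriented path as a word in which $+$ is a forward arc and $-$ a backward arc. For $S\subseteq\{1,2,3\}$ let
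$$Q_S={+}\,X_1X_2X_3\,{+},\qquad X_i=\begin{cases}{+}{-}{+}&\text{if } i\in S,\\ {+}&\text{otherwise.}\end{cases}$$
Every vertex in our constructions has a *level* between 0 and 5, and every arc goes up one level. The path $Q_S$ runs from level 0 to level 5, and its inner vertices have levels 1 to 4.

∘ To obtain $h$, replace each edge of $T$ of colour $c$ by a copy of $Q_{\{c\}}$. Vertices at even distance from $o$ in $T$ get level 0, and those at odd distance get level 5. Then replace $o$ by three vertices $u_1,u_2,u_3$, attach leg $i$ to $u_i$, and add
$$P(u_1,z_1),\quad P(u_3,z_1),\quad P(u_3,z_2),\quad P(u_2,z_2),$$
where $z_1,z_2$ are new vertices of level 1.

Thus $h$ is a tree with $10\cdot7+4=74$ arcs. Its leaves are $t_1,t_2,t_3$, and $u_3$ is its only vertex of degree 3. From now on, critical means critical for this $h$.

∘ A *map* is a level-preserving homomorphism into $h$.

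A homomorphism from a connected graph into $h$ shifts all levels by the same amount. If the graph uses levels 0 and 5, the homomorphism is therefore a map.

∘ A *bar of type $S$* is a copy of the path ${+}{-}{+}{-}\,Q_S$, running from level 0 to level 5. We write $*$ for the type $\{1,2,3\}$ and $\neg j$ for $\{1,2,3\}\setminus\{j\}$.

The next lemma lets us treat a bar as one step in $T$.

**Lemma 3.1** *Let $x$ and $y$ be vertices of $h$ of levels 0 and 5.*

*(a) $Q_S$ has a map with ends $x,y$ if and only if these are the ends of one of the ten paths $Q_{\{c\}}$ of $h$, with $c\in S$.*

*(b) A bar of type $S$ has a map with ends $x,y$ if and only if $xy$ is an edge of $T$ with colour in $S$, where each $u_i$ is read as $o$.*

*(c) Every homomorphism from $h$ to $h$ fixes $t_1,t_2,t_3$, and $h$ is reduced.*

**Proof.** (a) The interior of $Q_S$ is connected and avoids levels 0 and 5. So the image of $Q_S$ lies in a single path $Q_{\{c\}}$, and ends go to ends. If $c\in S$, we get a map by folding every other ${+}{-}{+}$ among the $X_i$ onto one arc. If $c\notin S$, then $Q_S$ contains a directed path from level $c-1$ to level $c+2$, and $Q_{\{c\}}$ does not.

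(b) The only pairs of distinct level 0 vertices with a common out-neighbour are $\{u_1,u_3\}$ and $\{u_2,u_3\}$. Hence ${+}{-}{+}{-}$ can lead from $x$ to $x'$ exactly when $x=x'$ or both are among the $u_i$. Now apply (a).

(c) By the same observation, the images of $u_1,u_2,u_3$ represent a single vertex of $T$. By (a) it meets edges of all three colours, so it is $o$. Property 1 now forces each leg to follow itself, so the leaves are fixed. The image is connected and contains all three leaves, so it is the whole of $h$. $\Box$

### 3.2 Rings.

The next structure plays the part of the rim of an odd wheel in graph colouring.

∘ Let $M$ be an odd multiple of 3. A *ring* has $M$ cyclically ordered *gates* $g_1,\ldots,g_M$ of level 5. For each $j$, a new vertex of level 0 is joined to $g_j$ and to $g_{j+1}$ by two bars of type $\neg(j+2)$. The *class* of $g_j$ is $j$ modulo 3.

∘ Under a map, a gate of class $j$ is *active* if its image is $v_j$, and *passive* if its image is $v_{j+1}$ or $v_{j+2}$.

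**Lemma 3.2** *(a) Every map of a ring sends some $g_j$ into leg $j$.*

*(b) For every gate there is a map in which it is active and all other gates are passive.*

*(c) Every split of a ring has a map in which all gates are passive. If a gate was split, this holds for both halves.*

**Proof.** (a) Otherwise each $g_j$ lies in leg $j+\delta_j$ with $\delta_j\in\{1,2\}$. The bars between $g_j$ and $g_{j+1}$ cannot use the edge $ov_{j+2}$. So both gates lie in leg $j+2$ or neither does, which means that $\delta_j=2$ if and only if $\delta_{j+1}=1$. The $\delta_j$ therefore alternate, which is impossible because $M$ is odd.

For (b) and (c), note that whenever $\delta_j\ne\delta_{j+1}$, the two bars can join the positions $v_{j+\delta_j}$ and $v_{j+1+\delta_{j+1}}$. For $\delta_j=1$ they follow $v_{j+1},o,v_j$. For $\delta_j=2$ they follow $v_{j+2},w_{j+2},v_{j+2}$.

(b) Send $g_k$ to $v_k$, and give the following $M-1$ gates the values $\delta=2,1,\ldots,2,1$. Both neighbours of $g_k$ then go to $v_k$. The bars between them and $g_k$ have types $\neg(k+1)$ and $\neg(k+2)$, so they can use the edge $ov_k$.

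(c) A split ring is a segment of the infinite path obtained by unrolling the ring. On that path the $\delta_j$ can alternate throughout. $\Box$

### 3.3 Anchors.

∘ Let $\gamma_1,\gamma_2,\gamma_3$ be distinct gates, where $\gamma_\ell$ has class $j_\ell\neq\ell$. An *anchor* on these gates consists of a new copy of $h$ and, for each $\ell$, a new path from $\gamma_\ell$ to the leaf $t_\ell$ of the copy. This path consists of $1+|W_\ell|$ bars, traversed alternately down and up. The first has type $\neg j_\ell$ and the others have type $*$.

∘ The vertex $u_3$ of the copy is the *hub*. The path in the anchor from $\gamma_\ell$ to the hub is *spoke $\ell$*.

The three spokes partition the arcs of the anchor, including those of the copy of $h$.

**Lemma 3.3** *(a) No map of an anchor sends $\gamma_\ell$ into leg $j_\ell$.*

*(b) For either passive position of $\gamma_\ell$, spoke $\ell$ has a map with the gate in that position and the hub at $u_3$.*

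*(c) Spoke $\ell$ has a map in which $\gamma_\ell$ is active.*

**Proof.** Write $j=j_\ell$.

(a) By lemma 3.1(c), the leaf $t_\ell$ of the copy goes to $t_\ell$. So the lower end of the first bar lies within distance $|W_\ell|$ of $t_\ell$ in $T$. It is therefore $o$ or a vertex of leg $\ell$. From there, an edge of colour other than $j$ cannot reach leg $j$.

(b) Go from the passive position to $o$, follow leg $\ell$ to $t_\ell$, and map the part inside the copy identically.

(c) The first bar goes from $v_j$ to $w_j$. The next two or four bars go from $w_j$ to $o$. By lemma 3.1(b) they may end at any $u_i$. By property 2 we can choose $i$ so that the reverse of $W_\ell$ is a prefix of $W_i$. Leg $\ell$ of the copy, read from its leaf, then runs outwards along leg $i$. If $\ell\ne3$, two arcs remain before the hub, and we fold them onto one arc. $\Box$

Suppose now that a graph contains rings and anchors. A split *cuts a ring* if it separates the two ring arcs at some vertex. It *cuts a spoke* if it takes place at an inner vertex of the spoke, or detaches the spoke from its gate or its hub.

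By (b), an intact anchor allows any passive positions of its gates. An anchor with a cut spoke allows the gate of that spoke to be active while the other two have any passive positions. For this, use (c) on the gate side of the cut and (b) everywhere else.

## 4 Non-decreasing operators have factorial branching.

### 4.1 Sentences with few reduced precursors.

Let $m$ be odd. Take a ring with $3m$ gates, and partition the gates into $m$ triples, each with one gate of every class. Put an anchor on each triple, with $\gamma_\ell$ of class $\ell+1$. Let $F_m$ be the set of sentences obtained in this way.

A bar of type $\neg j$ has 13 arcs and a bar of type $*$ has 15. So the ring has $78m$ arcs, and an anchor has $74+3\cdot13+10\cdot15=263$. Every $q\in F_m$ thus has $341m$ literals. Its vertices have degree 2 or 3, and $\mu(q)=2m+1$.

**Lemma 4.1** *Every $q\in F_m$ is critical.*

**Proof.** All gates are anchored, so $q$ has no map, by lemmas 3.2(a) and 3.3(a). Every split cuts the ring or a spoke. If it cuts the ring, make all gates passive by lemma 3.2(c). If it cuts a spoke, make the gate of that spoke active and all others passive by lemma 3.2(b). In both cases the map extends to the anchors. $\Box$

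The next lemma is the main step. A precursor that keeps one copy of $h$ intact reduces to that copy. To avoid this it must damage every copy, and each damaged copy costs a cycle.

**Lemma 4.2** *If $p$ is a reduced precursor of $q\in F_m$, then $\mu(p)\le m+1$.*

**Proof.** By lemmas 2.1 and 4.1, $p$ subsumes $h$. If $p$ contains a variant of $h$, it equals that variant, because it is reduced. Then $\mu(p)=0$.

Assume that $p$ contains no variant of $h$. Let $\theta$ send $p$ into $q$ without merging literals. Since $q$ has maximum degree 3, each vertex of $q$ has at most one preimage of degree at least 2 in $p$.

Let $H$ be the copy of $h$ in one of the anchors. Suppose that every arc of $H$ has a preimage with both ends of degree at least 2. These preimages then use exactly one preimage of each vertex of $H$, so they form a variant of $h$. This is excluded. Hence $H$ has an arc $e_H$ that has no preimage, or whose preimage has an end of degree 1.

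No member of the cycle space of $p$ contains an arc with an end of degree 1. So $\theta$ sends the cycle space of $p$ injectively into that of the graph $q'$ obtained from $q$ by deleting the $m$ arcs $e_H$. In each anchor only one spoke has lost an arc, so $q'$ is connected and has all vertices of $q$. We conclude that
$$\mu(p)\le\mu(q')=(2m+1)-m=m+1.\qquad\Box$$

**Theorem 1** *Let $\rho$ be a complete non-decreasing operator for the reduced sentences of $\mathcal L_P$. For all large $n$, some reduced sentence has at least $n^{n/341}\,2^{-O(n)}$ refinements with at most $n$ literals. The constants do not depend on $\rho$.*

**Proof.** It suffices to treat $n=341m$ with $m$ odd, since rounding $n$ down only affects the factor $2^{-O(n)}$.

There are $(m!)^2$ partitions of the gates. The partition can be recovered from the sentence once we specify the set of ring arcs, the gate $g_1$ and the direction of the ring. There are at most $2^n\cdot2n$ such specifications. Therefore
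$$|F_m|\ge \frac{(m!)^2}{2n\,2^n}\ge n^{2m}\,2^{-O(n)} .$$

By lemmas 4.2 and 2.2, with $\nu\le2n$, the members of $F_m$ have altogether at most
$$2^{O(n)}(4n)^{m+1}=n^m\,2^{O(n)}$$
reduced precursors. Each $q\in F_m$ is reduced, so by completeness it is a refinement of one of these. One of them therefore has at least $n^m2^{-O(n)}$ refinements in $F_m$. $\Box$

### 4.2 Arbitrary languages.

∘ The *branching* $b_\rho(n)$ is the maximum, over all reduced $p$, of the number of sentences in $\rho(p)$ of length at most $n$.

**Theorem 2** *Let $\rho$ be a complete non-decreasing operator for the reduced sentences of a finite language $\mathcal L$. If some atom of $\mathcal L$ contains two distinct variables, then $b_\rho(n)=n^{\Theta(n)}$. Otherwise $b_\rho(n)\le2^{O(n)}$.*

**Proof.** There are $n^{O(n)}$ sentences of length at most $n$. If no atom contains two distinct variables, we can group the literals by their variable and omit the names of variables. A sentence then becomes a word of length $O(n)$ over a fixed alphabet. This proves both upper bounds.

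For the lower bound, $\mathcal L$ has a predicate of arity $r\ge2$, or else a unary predicate and a function symbol of arity $r\ge 2$. Translate a directed graph $d$ into a sentence $\hat d$ by writing each arc $(x,x')$ as
$$P(x,x',y_3,\ldots,y_r)\qquad\text{or}\qquad P(f(x,x',y_3,\ldots,y_r)),$$
respectively, with new variables $y_i$ for every arc. The translation is injective, and $\hat d$ has length $O(|d|)$. Also, $d_1$ subsumes $d_2$ exactly when $\hat d_1$ subsumes $\hat d_2$. The subsets of $\hat d$ are the translations of the subsets of $d$, so $\hat d$ is reduced exactly when $d$ is.

Let $p$ be a reduced precursor of $\hat q$ via $\theta$, where $q\in F_m$. In the second translation, $p$ may contain a literal $P(z)$ with $z$ a variable. Then $z\theta$ is not a variable, so $z$ occurs in no other literal. Since $p$ is reduced, $p=\{P(z)\}$.

In all other cases the literals of $p$ have the displayed shape, with variables in all $r$ places. A variable in one of the places $3,\ldots,r$ occurs only once in $p$, because its image occurs only once in $\hat q$ and $\theta$ merges no literals. Hence $p=\hat d$ for a reduced precursor $d$ of $q$.

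The translation thus adds at most one precursor to the count in theorem 1, and the lower bound follows. $\Box$

**Properties.** The lower bounds only use that the members of $F_m$, or their translations, are derivable. Negating all literals turns these into Horn sentences. So the bounds also hold for non-decreasing operators that are only complete for reduced Horn sentences.

## 5 The limit of pruning $\rho_r$.

In this section the language is $\mathcal L_P$, and $N(n)$ is its number of reduced sentences with at most $n$ literals. We obtain the optimal exponent for a class of operators that includes all prunings of $\rho_r$.

∘ An *elementary operation* is a substitution $\{x/y\}$ or the addition of one literal.

∘ An operator has *short steps* if $q\in\rho(p)$ implies that $|p|\le|q|$, and that at most $\sqrt{|q|}$ elementary operations turn some sentence equivalent to $p$ into some sentence equivalent to $q$.

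Every suboperator of $\rho_r$ has short steps, since it uses one operation. The definition also allows decreasing substitutions, and a reduction at the end of the step.

### 5.1 The size of the search space.

**Lemma 5.1** *$N(n)\le2^{O(n)}K^n$, where $K=n/\log^2n$.*

**Proof.** A reduced sentence has at most two components with a single variable. So it has at most $\nu/2+1$ components, and $\mu\le n+1-\nu/2$. Write $\nu=\lambda n/\log n$, so that $\nu^2/n=\lambda^2K$. Let $n$ be so large that $K\ge\sqrt n$.

If $\lambda\le1$, then $(\nu^2/n)^\mu\le K^n$. If $\lambda>1$, then
$$(\nu^2/n)^\mu\le\lambda^{2n}K^{n+1-\nu/2}\le K^{n+1}\big(\lambda^22^{-\lambda/4}\big)^n\le 2^{O(n)}K^n .$$
Now sum the bound of lemma 2.2 over $\nu$ and $\mu$. $\Box$

### 5.2 Many critical sentences.

The construction follows the plan of Toft's dense 4-critical graphs [9], in which two odd cycles control the two sides of a bipartite graph.

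Let $s$ be an odd multiple of 3 and let $k\ge1$. Take two rings with $3s$ gates each. Let $\alpha_1,\ldots,\alpha_s$ be the gates of class 1 in the first ring, and $\beta_1,\ldots,\beta_s$ the gates of class 2 in the second. We call these gates *free*.

There remain $s$ gates of class 1, $s$ of class 2 and $2s$ of class 3. Put $4s/3$ anchors on disjoint triples of them: $2s/3$ with classes $(j_1,j_2,j_3)=(2,3,1)$, and $s/3$ each with classes $(3,3,1)$ and $(3,3,2)$.

Choose two $s\times s$ matrices $A,B$ with entries in $\{1,\ldots,k\}$. For all $i,j$ add the *cross arc*
$$e_{ij}=P(a_{i,A_{ij}},\,b_{j,B_{ij}}),$$
where the new variables $a_{i,c}$ have level 0 and the $b_{j,c}$ have level 1. Give each of these variables that occurs its own *link*, as follows.

1. The link from $\alpha_i$ to $a_{i,c}$ goes down a bar of type $\neg1$, up a bar of type $\neg1$, and down a copy of $Q_*$.
2. The link from $\beta_j$ to $b_{j,c}$ goes down a bar of type $\neg2$, up a bar of type $\neg2$, down a copy of $Q_*$, and along one forward arc.

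Call the result $q_{A,B}$. It is connected, and every variable occurs at least twice. The links have 37 and 38 arcs, so
$$|q_{A,B}|\le s^2+156s+263\cdot\tfrac{4s}{3}+75sk\le(s+300k)^2 .$$

**Lemma 5.2** *Every $q_{A,B}$ is critical.*

**Proof.** Suppose that there is a map. By lemmas 3.2(a) and 3.3(a), some $\alpha_i$ lies in leg 1 and some $\beta_j$ in leg 2. The bars of their links cannot leave these legs. By lemma 3.1(a), the tail of $e_{ij}$ goes to $u_1$ or into leg 1. Likewise, the link vertex just before the head of $e_{ij}$ goes to $u_2$ or into leg 2. These two images have level 0 and need a common out-neighbour, but $h$ provides none.

For the splits we use the following maps of links. The table lists the images of the successive junctions.

| | gate active | gate passive, at $v$ |
|---|---|---|
| link from $\alpha_i$ | $v_1,w_1,v_1,u_1$ | $v,o,v_3,u_3$ |
| link from $\beta_j$ | $v_2,w_2,v_2,u_2,z_2$ | $v,o,v_3,u_3,z_1$ |

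The sentence $h$ contains the arcs $(u_1,z_1)$, $(u_3,z_1)$ and $(u_3,z_2)$. So a cross arc is preserved unless both its ends are mapped as in the active column. There are three kinds of splits.

1. The split cuts a ring, or a spoke whose gate is on that ring. As in lemma 4.1, map this ring so that all its free gates are passive. On the other ring, make one free gate active and all other gates passive. The map extends to the anchors and links, and every cross arc has a passive end.

2. The split is at some $\alpha_i$ and keeps the two ring arcs together, or it is at another vertex of a link from $\alpha_i$. It then breaks the link route from the ring to the tail of at least one cross arc $e_{ij}$. Make $\alpha_i$ and $\beta_j$ active and all other gates passive, and extend to the anchors and links. This preserves every arc except $e_{ij}$. Now remap the detached parts of the links, including the detached tails of cross arcs, as in the passive column with $v=v_3$. All arcs are then preserved.

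3. The split is of the same kind at some $\beta_j$ or on a link from it. The argument of case 2 applies with heads in place of tails. $\Box$

### 5.3 The refinements of $h$.

**Theorem 3** *Let $\rho$ be a complete operator with short steps for the reduced sentences of $\mathcal L_P$. For all large $n$, the set $\rho(h)$ contains at least $N(n)\,2^{-O(n)}$ sentences with at most $n$ literals. Moreover, $N(n)$ is within a factor $2^{O(n)}$ of $(n/\log^2n)^n$.*

**Proof.** Let $k=\lceil\sqrt n/\log n\rceil$, and let $s$ be the largest odd multiple of 3 with $s+300k\le\sqrt n$. For large $n$ we have
$$|q_{A,B}|\le n,\qquad s^2=n-O(n/\log n),\qquad sk=O(n/\log n),\qquad 4s/3>\sqrt n .$$

Let $q=q_{A,B}$. It is reduced by lemmas 5.2 and 2.1, so $q\in\rho(p)$ for some reduced $p\ne q$. We show that $p=h$.

We have $p\theta\subseteq q$ for some $\theta$. If the inclusion is proper, then $p\theta$ is a precursor of $q$. If it is not, then $|p|\le|q|$ implies that $p$ itself is a precursor. In both cases $p$ subsumes $h$.

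Conversely, every sentence equivalent to $q$ contains a variant of $q$, and hence $4s/3$ variable-disjoint variants of $h$. Undoing one elementary operation destroys at most one of them. Indeed, an added literal belongs to at most one, and after a substitution $\{x/y\}$ every literal without $y$ was already present before. Since $4s/3>\sqrt n$, some sentence equivalent to $p$ contains a variant of $h$. So $p$ and $h$ are equivalent. Both are reduced, and therefore $p=h$.

It remains to count. There are $k^{2s^2}$ pairs $A,B$. A sentence $q_{A,B}$ has at most $n$ variables. It determines $A$ and $B$ once we specify, for each of the $2sk$ names $a_{i,c}$ and $b_{j,c}$, which variable bears it, if any. Since $k^2\ge K$, the number of distinct sentences is at least
$$\frac{k^{2s^2}}{(n+1)^{2sk}}\ \ge\ K^{\,n-O(n/\log n)}\,2^{-O(n)}\ =\ K^n\,2^{-O(n)} .$$
Together with lemma 5.1 this proves both statements. $\Box$

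**Properties.** Each sentence produced by inverse reduction yields only $O(n^2)$ refinements with at most $n$ literals under one operation. Suppose that the inverse reduction in $\rho_r$ is restricted in any way that preserves completeness. On input $h$ it must then still generate $N(n)2^{-O(n)}$ sentences with at most $n$ literals.

## 6 Conclusions.

We have studied the cost of a complete search that visits only reduced sentences. In a finite language with a two-variable atom, every complete non-decreasing operator has branching $n^{\Theta(n)}$. Within this class, $\rho_r$ and $\rho_p$ are therefore optimal up to the constant in the exponent. For one binary predicate, pruning $\rho_r$ cannot improve even that constant.

Two questions remain open. We do not know the best constant in theorem 1, and we have not tried to optimize $1/341$. Also, our theorems do not cover operators that merge literals and do not have short steps. In $\mathcal L_P$, any complete operator for reduced sentences with branching $n^{o(n)}$ must be of that kind.

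## References

[1] J. Bulín, D. Delić, M. Jackson and T. Niven. A finer reduction of constraint problems to digraphs. *Logical Methods in Computer Science*, 11(4), 2015. arXiv:1406.6413.

[2] T. Feder and M.Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, 28:57–104, 1998.

[3] P. Hell, J. Nešetřil and X. Zhu. Complexity of tree homomorphisms. *Discrete Applied Mathematics*, 70:23–36, 1996.

[4] P.R.J. van der Laag. A most general refinement operator for reduced sentences. Report EUR-FEW-CS-92-03, Erasmus University Rotterdam, 1992.

[5] P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Existence and nonexistence of complete refinement operators. In *European Conference on Machine Learning*. Springer, 1994.

[6] T. Niblett. A note on refinement operators. In *European Conference on Machine Learning*. Springer, 1993.

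[7] G.D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pages 153–163. Edinburgh University Press, 1970.

[8] E.Y. Shapiro. Inductive inference of theories from facts. Technical report, Department of Computer Science, Yale University, 1981.

[9] B. Toft. On the maximal number of edges of critical $k$-chromatic graphs. *Studia Scientiarum Mathematicarum Hungarica*, 5:461–470, 1970.
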